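\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\boole}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator*{\hilb}{hilb}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\begin{trivlist}\item[]
  \noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\title{The Exact Hilberg Exponent \\ of a Unifilar Order Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  D\k{e}bowski showed that the power-law exponent of a consistent
  estimator of the unifilar order bounds from above the exponent of
  mutual information for a mixture of normalized maximum likelihood
  distributions, and hence that of algorithmic mutual information. We
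  prove a converse. For every stationary process over a finite
  alphabet, the exponent of the same estimator equals the exponent of
  mutual information for the mixture cut off at order
  $n/\mathrm{polylog}\,n$, where $n$ is the sample length. The cutoff
  can be dropped if the entropy rate is zero or if some letter is
  unused, which can always be arranged without changing the exponent
  of the estimator. The converse holds already for individual strings:
  the estimator and the algorithmic mutual information among
  polylogarithmically many blocks bound each other, up to a
  polylogarithmic factor and the excess of the code length over
  Kolmogorov complexity. The main step is to show that the normalized
  maximum likelihood of order $k$ is exponentially close in $k$ to
  being singular with respect to any product distribution.
\end{abstract}

\section{Introduction}
\label{secIntro}

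Write $K(u)$ for the prefix-free Kolmogorov complexity of a string $u$
and $J(u;v):=K(u)+K(v)-K(u,v)$ for the algorithmic mutual information
\cite{LV08}. According to Hilberg's hypothesis \cite{Hilberg90}, the
information shared by two adjacent blocks of a natural language text
increases as a power of their length. Since $J$ cannot be computed, one
looks for computable statistics that control it. D\k{e}bowski
\cite{D20}, see also \cite{D21}, found such a statistic in a strongly
consistent estimator $\M$ of the unifilar order, which is the least
number of states of a probabilistic deterministic automaton that
generates the source. His main bound says that each stationary process
over a finite alphabet satisfies
\begin{align}
  \label{Old}
  \beta^P_2\le\beta^P_3\le\beta^P_{\M}.
\end{align}
Here $\beta^P_2$, $\beta^P_3$, and $\beta^P_{\M}$ are the power-law
exponents, called Hilberg exponents, of three expectations: of the
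algorithmic mutual information, of the mutual information for the
Ryabko mixture of normalized maximum likelihood (NML) distributions, and
of the estimator. They were shown to coincide for sources of a finite
unifilar order and for the so called Oracle processes. For a general
source, bound (\ref{Old}) does not tell what $\beta^P_{\M}$ measures. We
answer this question, leaving the estimator exactly as it was defined.
The results are as follows.
\begin{itemize}
\item Let $\beta^P_4$ be defined like $\beta^P_3$ but with the orders
  above $n/\mathrm{polylog}\,n$ removed from the mixture. Our main
  result, Theorem~\ref{theoMain}, states that every stationary process
  satisfies
  \begin{align}
    \label{New}
    \beta^P_2\le\beta^P_3\le\beta^P_4=\beta^P_{\M}.
  \end{align}
  We assume neither ergodicity nor mixing, and the underlying
  inequalities lose only powers of $\log n$. It follows that
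  $\beta^P_{\M}$ is also the exponent of a penalized maximum likelihood
  estimator and is given by a formula that does not involve NML
  (Theorem~\ref{theoPenalized}).
\item Equality (\ref{New}) comes from a two-sided bound for individual
  strings (Theorem~\ref{theoStrings}). In particular, if the cut mixture
  compresses a string almost optimally and the estimated order is large,
  then the blocks of this string share much algorithmic information.
\item The key tool is Theorem~\ref{theoProduct}. It states that the NML
  distribution of order $k$ gives mass at most $2^{-k}$ to the strings on
  which a given product distribution comes within $k$ bits of it. To
  prove it, we bound the statistical complexity of the unifilar family
  from below for a growing $k$ (Theorem~\ref{theoComplexity}).
\item For the uncut mixture, we obtain $\beta^P_3=\beta^P_{\M}$ if the
  entropy rate vanishes or if some letter is unused
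  (Theorem~\ref{theoUncut}). Consequently, for every stationary process,
  $\beta^P_{\M}$ equals $\beta^P_3$ evaluated over an alphabet with one
  more letter. We do not know whether $\beta^P_3=\beta^P_{\M}$ always
  holds without this letter. By contrast, the first inequality in
  (\ref{New}) can be strict (Theorem~\ref{theoThue}).
\end{itemize}

Bounds in the direction of (\ref{Old}) are known for several measures of
model size, as parts of the theorems about facts and words
\cite{D11,D18,DBook,D22}. Closest to a converse is the revised version of
\cite{DLocal}, which obtains a partial power-law equivalence between
vocabulary size, mutual information, and redundancy for grammar-based
codes. Talata \cite{Talata13} found divergence rates of Markov order
estimators under regularity assumptions on the source. It is also a
familiar idea, cf.\ Barron and Cover \cite{BC91}, that a code which
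overcharges for the model has a redundancy that bounds the size of the
selected model. We will use this idea in Theorem~\ref{theoPenalized}. It
does not apply to $\M$, because the NML distributions satisfy the Kraft
inequality with equality. A priori, a large automaton could recover its
whole cost by fitting noise. Most of our work consists in excluding this
or, for nearly linear orders, in showing that a smaller automaton can
then fit enough noise as well.

The exposition is linear. Section~\ref{secEntities} fixes the notation
and Section~\ref{secBounds} collects short inequalities.
Sections~\ref{secComplexity} and~\ref{secProduct} treat the statistical
complexity and product distributions. Section~\ref{secOrder} concerns
individual strings, Section~\ref{secMI} contains the main theorem, and
Section~\ref{secThue} presents an example. Logarithms are binary,
$t_+:=\max\{t,0\}$, and $\E$ denotes the expectation.

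\section{Basic entities}
\label{secEntities}

Let $\X$ be an alphabet of $a\ge2$ letters and let $x=x_1^n\in\X^n$. An
automaton of order $k$ is a triple $\theta=(y_1,\tau,\varepsilon)$
consisting of an initial state $y_1\in[k]:=\{1,\dots,k\}$, a transition
table $\tau:[k]\times\X\to[k]$, and emission distributions
$\varepsilon(\cdot|y)$ on $\X$. It assigns probability
\begin{align}
  P_\theta(x):=\prod_{i=1}^n\varepsilon(x_i|y_i),
  \qquad y_{i+1}:=\tau(y_i,x_i).
\end{align}
We say that state $y_i$ is visited at time $i\le n$. A pair
$(y,b)\in[k]\times\X$ is called an edge and $\tau(y,b)$ is its target.

As in \cite{D20}, the maximum likelihood, the statistical complexity, the
NML distribution \cite{Shtarkov87}, and the Ryabko mixture
\cite{Ryabko88} are
\begin{align}
  \hat\PP(x|k)&:=\max_{\theta\text{ of order }k}P_\theta(x),
  &
  \CC(n|k)&:=\log\sum_{z\in\X^n}\hat\PP(z|k),
  \\
  \PP(x|k)&:=2^{-\CC(n|k)}\hat\PP(x|k),
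  &
  \PP(x)&:=\sum_{k=1}^\infty w_k\PP(x|k),
\end{align}
where $w_k:=1/k-1/(k+1)$. We abbreviate
\begin{align}
  L_k(x):=-\log\hat\PP(x|k),\quad
  F_k(x):=-\log\PP(x|k),\quad
  F(x):=-\log\PP(x).
\end{align}
The estimator of \cite{D20}, patterned after \cite{MGZ89,ZM92}, is
\begin{align}
  \label{Estimator}
  \M(x):=\min\{k:L_k(x)\le F(x)-\log w_n\}.
\end{align}
We also let $\G(x)$ be the least $k$ that minimizes $F_k(x)$.

Four functions of the string length $n$ will be used throughout:
\begin{align}
  \lambda:=\lceil\log(n+1)\rceil,\qquad
  \mu:=\lambda^{c_0},\qquad
  q:=\mu^{23},\qquad
  \kappa:=\lceil n/\mu^{150}\rceil.
\end{align}
The integer $c_0\ge2$ depends only on $a$ and will be fixed in
Theorem~\ref{theoProduct}. We have not tried to optimize the powers. The
code length for the cut mixture is
\begin{align}
  F^\circ(x):=-\log\sum_{k=1}^{\kappa}w_k\PP(x|k)\ge F(x).
\end{align}
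By the blocks of $x$ we mean the strings
$u_j:=x_{\lfloor(j-1)n/q\rfloor+1}^{\lfloor jn/q\rfloor}$, so that
$x=u_1\dots u_q$. Constants hidden in $O(\cdot)$, $\Omega(\cdot)$, and the
phrase ``for large $n$'' depend only on $a$ and on the universal machine
that defines $K$.

\section{Simple bounds}
\label{secBounds}

We first recall elementary facts from \cite{D20}. Function $L_k(x)$ does
not increase with $k$ and vanishes for $k\ge n$. Moreover,
\begin{gather}
  \label{Super}
  L_k(u)+L_k(v)\le L_k(uv),
  \\
  \label{CUpper}
  0\le\CC(n|k)\le(ak+1)\log[k(n+1)],
  \\
  \label{Sandwich}
  F_{\G(x)}(x)\le F(x)\le F_k(x)-\log w_k.
\end{gather}
In particular, $\M(x)\le\G(x)\le n$. We will use the coding theorem
\cite{LV08} in this form: if functions $f_{nk}:\X^n\to[0,1]$, where
$k\le n$, are uniformly lower semicomputable and each sums to at most $1$,
then $K(x)\le-\log f_{nk}(x)+O(\lambda)$. Since the mixture is computable,
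for $k\le n$ we get
\begin{align}
  \label{KUpper}
  K(x)\le F(x)+O(\lambda)\le F_k(x)+O(\lambda)\le L_k(x)+O(k\lambda).
\end{align}

Two further bounds involve the cutoff:
\begin{align}
  \label{CutUpper}
  F^\circ(x)&\le L_k(x)+O(k\mu^{150}) &&\text{for all }k\ge1,
  \\
  \label{LargeG}
  F(x)&\ge\kappa &&\text{if }\G(x)>\kappa.
\end{align}
Bound (\ref{CutUpper}) follows from (\ref{CUpper}) for $k\le\kappa$ and
from $F^\circ(x)\le F_1(x)+1=O(n)$ for $k>\kappa$. As for (\ref{LargeG}),
an automaton of order $\kappa+1$ can memorize $\kappa$ initial letters and
emit the others uniformly. Hence $F(x)\ge\CC(n|\G(x))\ge\kappa$.

The next theorem says that additional states buy a proportional decrease
of $L_k$. Its proof combines the string matching automaton of
\cite{KMP77} with the gambling team argument of \cite{Li80}.

\begin{theorem}
  \label{theoSlope}
  For $x\in\X^n$, $k\ge1$, and $1\le m\le n$,
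  \begin{align}
    L_{2k+m}(x)\le\left(1-\frac{m}{2n}\right)L_k(x)+\log(en).
  \end{align}
\end{theorem}
\begin{proof}
  Take an automaton $\theta$ that attains $\hat\PP(x|k)$. For a string $v$
  of edges, let $p(v)$ be the product of their emission probabilities. The
  path $(y_i,x_i)_{i=1}^n$ is covered by $\lceil n/m\rceil\le2n/m$ windows
  of length $m$. Thus it contains a string $v=v_1^m$ with
  $-\log p(v)\ge mL_k(x)/(2n)$.

  The new automaton stores the state $y$ of $\theta$ and the length $d$ of
  the longest prefix of $v$ that is a suffix of the path read so far.
  Reading letter $b$ changes $d$ to a value $d_b$ determined by $(y,d,b)$.
  Once $d$ reaches $m$, the automaton passes for good to an unmodified copy
  of $\theta$. For $d\ge1$, state $y$ is the target of $v_d$, so $2k+m$
  states suffice.

  Put
  \begin{align}
    \phi(d):=1+\frac1n\sum_{j=1}^d
    \frac{\boole{v_1^j\text{ is a suffix of }v_1^d}}{p(v_1^j)}.
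  \end{align}
  String $v_1^{j+1}$ is a suffix of $v_1^{d_b}$ exactly when $v_1^j$ is a
  suffix of $v_1^d$ and $v_{j+1}=(y,b)$. Therefore, for $d<m$,
  \begin{align}
    \sum_b\varepsilon(b|y)\phi(d_b)\le\phi(d)+\frac1n
    \le\left(1+\frac1n\right)\phi(d).
  \end{align}
  Let state $(y,d)$ emit $b$ with probability proportional to
  $\varepsilon(b|y)\phi(d_b)$. This probability is at least
  $\varepsilon(b|y)\phi(d_b)/[(1+1/n)\phi(d)]$. Along $x$, the ratios
  telescope from $\phi(0)=1$ to $\phi(m)\ge1/(np(v))$. So the new
  likelihood is at least $\hat\PP(x|k)/(enp(v))$.
\end{proof}

The following bound will be needed only for the uncut mixture.

\begin{theorem}
  \label{theoSpare}
  Let $U\subset\X^n$ be the set of strings that omit a fixed letter $b_0$.
  Then $\sum_{x\in U}\PP(x|k)\le a2^{-k/a}$ for $k\le n$.
\end{theorem}
\begin{proof}
  Each $x$ has a maximizing automaton that visits all $k$ states. To see
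  it, take any maximizer and let the first $t$ letters be emitted by $t$
  new deterministic states. The likelihood does not decrease. The number of
  visited states, $t+|\{y_{t+1},\dots,y_n\}|$, grows with $t$ in steps of
  $0$ or $1$ from at most $k$ to $n$. We stop when it equals $k$ and
  discard the unvisited states.

  Fix such an automaton for each $x\in U$. Some letter $b$ is emitted along
  $x$ by at least $k/a$ different states. For a subset $Z$ of these states,
  let $x^Z$ be $x$ with $b$ replaced by $b_0$ at all visits to $Z$.
  Exchanging $b$ and $b_0$ in the rows of $\tau$ and $\varepsilon$ indexed
  by $Z$ shows that $\hat\PP(x^Z|k)\ge\hat\PP(x|k)$. Different subsets give
  different strings, and $x$ can be recovered from $x^Z$ and $b$. Hence
  $2^{k/a}\sum_{x\in U}\hat\PP(x|k)\le a2^{\CC(n|k)}$.
\end{proof}

\section{Statistical complexity}
\label{secComplexity}

For a known transition table, each of the $(a-1)k$ emission parameters
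costs half the logarithm of the available sample size
\cite{Rissanen84,WMF94}. The number of non-isomorphic accessible tables is
$k^{(a-1)k}2^{O(k)}$ \cite{BN07}. We need to know that the two costs add
up, with a small error, also when $k$ is nearly as large as $n$.

\begin{theorem}
  \label{theoComplexity}
  For large $n$ and $\lambda^2\le k\le n/\lambda^7$,
  \begin{align}
    \CC(n|k)\ge\frac{a-1}{2}\,k\log(nk)-O(k\log\lambda).
  \end{align}
\end{theorem}
\begin{proof}
  We will exhibit many automata that can be told apart from $n$ letters.
  Let $t$ be the least integer such that $A:=a^t\ge\lambda+2$, and put
  \begin{align}
    m:=\left\lfloor\frac{(a-1)k}{A+2a}\right\rfloor,
    \qquad
    M:=\left\lfloor\frac{\sqrt{n/k}}{\lambda^3}\right\rfloor.
  \end{align}
  Then $A=O(\lambda)$, $m,M\ge2$, and
  \begin{align}
    \label{Sizes}
    m(A-2)=(a-1)k-O(k/\lambda),
    \quad
    \log(mM)=\tfrac12\log(nk)-O(\log\lambda).
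  \end{align}

  Call the elements of $\X^t$ words and distinguish two of them, $o$ and
  $o'$. Let $\Gamma$ be the set of distributions $p$ on words such that
  $p(o)=1/2$ and $4AMp(w)\in\{M+1,\dots,2M\}$ for $w\ne o,o'$. Word $o'$
  takes the remaining mass, which is at least $1/A$. Thus all probabilities
  are at least $1/(4A)$, and distinct members of $\Gamma$ differ by at least
  $1/(4AM)$ on some word. Also, $|\Gamma|=M^{A-2}\ge2^\lambda\ge2m$.

  A parameter consists of distinct $p_1,\dots,p_m\in\Gamma$ and a function
  $f:[m]\times(\X^t\setminus\{o\})\to[m]$. The corresponding source emits
  independent episodes. An episode opens with a uniformly random address
  $i\in[m]$, written as the lexicographically $i$-th string of length
  $s:=\lceil\log_am\rceil$. Then the source draws a word $w$ from $p_i$ and
  emits it. If $w=o$, the episode ends. Otherwise $i$ is replaced by
  $f(i,w)$ and the next word is drawn in the same way. This source is an
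  automaton made of one prefix tree for the addresses and $m$ prefix trees
  for the words. It has at most $2m+m(A-1)/(a-1)\le k$ states.

  The output can be parsed into episodes without knowing the parameter. An
  episode has mean length $s+2t\le2\lambda$. By the Markov inequality, the
  first $N:=\lfloor n/(8\lambda)\rfloor$ episodes fit into $n$ letters with
  probability at least $3/4$. A given address $i$ and first word $w$ occur
  in an episode with probability at least $1/(4Am)\ge1/(4ak)$. By the
  Chernoff bound, they occur in at least
  $N':=\lfloor N/(8ak)\rfloor=\Omega(M^2\lambda^5)$ of the $N$ episodes,
  except with probability $e^{-N'/4}$.

  The first words that follow address $i$ are IID with law $p_i$. The second
  words that follow $(i,w)$, where $w\ne o$, are IID with law $p_{f(i,w)}$.
  By the Hoeffding inequality, a word frequency in the first $N'$ terms of
  such a sample errs by $1/(8AM)$ or more with probability at most
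  $2\exp(-2N'/(8AM)^2)=\exp(-\Omega(\lambda^3))$. There are at most $n^2$
  frequencies to control. If all are accurate, they determine each $p_i$ and
  each $p_{f(i,w)}$, and hence $f$, since the $p_i$ are distinct.

  Thus a single decoder recovers each parameter from $n$ letters with
  probability at least $1/2$. Summing $\hat\PP(\cdot|k)$ over the disjoint
  decoding regions gives
  \begin{align}
    2^{\CC(n|k)}\ge\tfrac12(|\Gamma|/2)^m m^{m(A-1)}
    \ge2^{-m-1}(mM)^{m(A-2)}.
  \end{align}
  The claim follows by (\ref{Sizes}).
\end{proof}

\section{Product distributions}
\label{secProduct}

We will now show that the blocks of an NML sample are strongly dependent.
The reason is a dichotomy. If many states are visited in many blocks, then
the blocks share information about the emission probabilities. If most
states are confined to few blocks, then the transition table splits into
small clusters, and such tables are scarce.

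\begin{theorem}
  \label{theoProduct}
  The constant $c_0$ can be chosen so that the following holds for large $n$
  and $\mu^{25}\le k\le\kappa$. Let $Q(x)=\prod_{j=1}^qQ_j(u_j)$ be a product
  of strictly positive probability distributions of the blocks. Then
  \begin{align}
    \sum_{x\in B}\PP(x|k)\le2^{-k},
    \qquad
    B:=\{x\in\X^n:\PP(x|k)\le2^kQ(x)\}.
  \end{align}
\end{theorem}
\begin{proof}
  In this proof, constants in $O(\cdot)$ do not depend on $c_0$. Note that
  $n/k\ge\mu^{149}$.

  \emph{Step 1: A random automaton.} Draw the initial state and the table
  $\tau$ uniformly, draw the rows $\varepsilon(\cdot|y)$ from the
  Dirichlet$(1/2,\dots,1/2)$ law $\mathcal{D}$, all independently, and let
  this automaton emit $X=X_1^n$ from states $Y_1^n$. Let $\Pr$ be the law of
  this experiment. Let $N(y)$ count the visits to $y$. Call $y$ \emph{rare}
  if $N(y)<n/(k\mu)$, and let $r$ be the number of rare states.

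  For each $x$, at least $k!$ pairs $(y_1,\tau)$ attain $\hat\PP(x|k)$ with a
  suitable $\varepsilon$. Indeed, if a maximizer visits $k'$ states, we can
  rename them in $k!/(k-k')!$ ways and fill the remaining rows of the table
  in $k^{a(k-k')}\ge(k-k')!$ ways. Next, the Krichevsky-Trofimov bound
  \cite{KT81} states that for any $z\in\X^l$,
  \begin{align}
    \max_p\prod_{i=1}^lp(z_i)\le O(1)\,(l+1)^{(a-1)/2}
    \int\prod_{i=1}^lp(z_i)\,d\mathcal{D}(p).
  \end{align}
  Applying it to the letters emitted by each state, we get
  \begin{align}
    \label{Annealed}
    \sum_{x\in B}\hat\PP(x|k)\le2^{O(k)}\frac{k^{ak+1}}{k!}\,
    \E\Big[\boole{X\in B}\prod_y(N(y)+1)^{(a-1)/2}\Big].
  \end{align}
  The numbers $z_y:=(N(y)+1)k/n$ sum to at most $2k$. Using $z_y\le2/\mu$ for
  rare states and $z_y\le e^{z_y}$ for the others, we bound the product in
  (\ref{Annealed}) by $2^{O(k)}(n/k)^{(a-1)k/2}\mu^{-r/2}$. Together with
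  $k!\ge(k/e)^k$ and Theorem~\ref{theoComplexity}, this yields
  \begin{align}
    \label{Reduction}
    \sum_{x\in B}\PP(x|k)\le\lambda^{O(k)}
    \left[\mu^{-k/40}+\Pr(X\in B,\ r<k/20)\right].
  \end{align}

  \emph{Step 2: Five unlikely events.} We will define events $E_1,\dots,E_5$,
  each of probability at most $2^{O(k)}\mu^{-k/40}$. Observe that
  $\varepsilon(b|y)$ has density $O([p(1-p)]^{-1/2})$. Hence it falls into a
  given interval of length $2/\mu$ with probability $O(\mu^{-1/2})$.

  Call state $y$ \emph{skewed} if $\min_b\varepsilon(b|y)<1/\mu$. Event $E_1$
  says that at least $k/20$ states are skewed. The required bound follows by
  independence and a union bound over sets of states.

  Fix a letter $0\in\X$. Call time $i$ \emph{discordant} if
  $|\varepsilon(0|Y_i)-Q(0|X_1^{i-1})|>1/\mu$, and \emph{concordant}
  otherwise. Event $E_2$ says that $X\in B$ and at least $\mu^4k$ times are
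  discordant. Put $\rho_i:=\sum_b\sqrt{\varepsilon(b|Y_i)Q(b|X_1^{i-1})}\le1$.
  The total variation distance between the two distributions is at most
  $\sqrt{1-\rho_i^2}$, so $\rho_i\le\exp(-1/(2\mu^2))$ at discordant times.
  The random variable
  \begin{align}
    \prod_{i=1}^n\frac{1}{\rho_i}
    \sqrt{\frac{Q(X_i|X_1^{i-1})}{\varepsilon(X_i|Y_i)}}
  \end{align}
  has mean $1$. For $X\in B$, bound (\ref{CUpper}) gives
  $\prod_i\varepsilon(X_i|Y_i)\le2^{\CC(n|k)+k}Q(X)\le2^{\mu k}Q(X)$. So on
  $E_2$, this variable is at least $e^{\mu^2k/2}2^{-\mu k/2}\ge\mu^k$. Hence
  $\Pr(E_2)\le\mu^{-k}$.

  Given an ordering of the $q$ blocks, the \emph{first visit} to a state is
  its earliest visit within the foremost block that visits it. Event $E_3$
  says that for some ordering, at least $k/20$ states have a concordant first
  visit. Fix the ordering and the states $s_1,\dots,s_q$ in which the blocks
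  begin. The probability of the respective part of $E_3$ can only grow if we
  generate each block $j$ from $s_j$, dropping the requirement that the
  automaton arrive at $s_j$ by itself. In this modified experiment, we may
  generate the blocks in the chosen order and draw each row
  $\varepsilon(\cdot|y)$ at the first visit to $y$. At that moment
  $Q(0|X_1^{i-1})$ is already determined, because it depends only on the
  earlier part of the current block. So each first visit is concordant with
  conditional probability $O(\mu^{-1/2})$. Summing over the sets of ranks of
  concordant first visits, we get
  \begin{align}
    \Pr(E_3)\le q!\,k^q\,2^{O(k)}\mu^{-k/40},
    \qquad q!\,k^q\le2^{2q\lambda}\le2^k.
  \end{align}

  Let $N_j(y)$ count the visits to $y$ in block $j$, and let $N_j(y,b)$ count
  those at which $b$ is emitted. Put $\delta:=\mu^{-60}$. Event $E_4$ says
  that
  \begin{align}
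    \sum_{j,y,b}|N_j(y,b)-N_j(y)\varepsilon(b|y)|>\delta n.
  \end{align}
  If the absolute values are replaced by fixed signs, the sum becomes a sum
  of $n$ martingale differences bounded by $2$. By the Azuma inequality and
  $\delta^2n\ge\mu^{29}k$, we have
  $\Pr(E_4)\le2^{aqk}e^{-\delta^2n/8}\le\mu^{-k}$.

  Finally, event $E_5$ says that there is a labeling
  $\ell:[k]\to\{0,1,\dots,q\}$ such that each nonzero label is carried by at
  most $8k\mu^7/q$ states and at least $3k/2$ edges $(y,b)$ satisfy
  $\ell(y)=\ell(\tau(y,b))\ne0$. The targets are independent and uniform, so
  \begin{align}
    \Pr(E_5)\le(q+1)^k\,2^{ak}\,(8\mu^7/q)^{3k/2}\le2^{O(k)}\mu^{-k}.
  \end{align}

  \emph{Step 3: One of them occurs.} Suppose that $X\in B$, $r<k/20$, and none
  of $E_1,\dots,E_4$ occurs. We will deduce $E_5$.

  Call a state \emph{spread} if it is visited in at least $\mu^5$ blocks.
  Under a uniformly random ordering of the blocks, a given visit to a spread
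  state is the first one with probability at most $\mu^{-5}$. Since $E_2$
  fails, there is an ordering for which at most $k/\mu\le k/20$ spread states
  have a discordant first visit. Since $E_3$ fails, fewer than $k/10$ states
  are spread. Call a state \emph{local} if it is neither rare, nor skewed, nor
  spread, and call edge $(y,b)$ local if $y$ is local. There are at least
  $4k/5$ local states and hence at least $8k/5$ local edges. Each local edge
  satisfies
  \begin{align}
    \label{Weight}
    N(y)\varepsilon(b|y)\ge\frac{n}{k\mu^2}.
  \end{align}

  Let $T(y,y'):=\sum_b\varepsilon(b|y)\boole{\tau(y,b)=y'}$, and treat $N$ and
  $N_j$ as row vectors. The vector that counts the targets of the edges
  traversed in block $j$ differs from $N_j$ by at most $2$ in the norm
  $\|\cdot\|_1$. Since $E_4$ fails,
  \begin{align}
    \label{Invariant}
    \|NT-N\|_1\le\sum_j\|N_jT-N_j\|_1\le\delta n+2q\le2\delta n.
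  \end{align}
  Put $\nu_j(y):=N_j(y)/N(y)\in[0,1]$, where $0/0:=0$. Expanding the square
  and using $N_j(y)=N(y)\nu_j(y)$, we obtain for each $j$ that
  \begin{align}
    &\sum_{y,b}N(y)\varepsilon(b|y)\left[\nu_j(y)-\nu_j(\tau(y,b))\right]^2
    \nonumber\\
    &\quad=\sum_y\left[(NT-N)(y)\,\nu_j(y)^2-2(N_jT-N_j)(y)\,\nu_j(y)\right]
    \le6\delta n.
  \end{align}
  By (\ref{Weight}) and the Cauchy-Schwarz inequality,
  \begin{align}
    \label{Flat}
    \sum_{(y,b)\text{ local}}\sum_j|\nu_j(y)-\nu_j(\tau(y,b))|
    \le\sqrt{aqk\cdot6q\delta\mu^2k}=\sqrt{6a}\,\mu^{-6}k.
  \end{align}

  Say that a threshold $\vartheta$ cuts edge $(y,b)$ if for some $j$, exactly
  one of $\nu_j(y)$ and $\nu_j(\tau(y,b))$ is at least $\vartheta$. By
  (\ref{Flat}), a uniformly random $\vartheta\in[\mu^{-5}/2,\mu^{-5}]$ cuts on
  average at most $2\sqrt{6a}\,k/\mu\le k/20$ local edges. Fix a $\vartheta$
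  that cuts no more. Next, call $y'$ \emph{light} if $N(y')<n/(2k\mu^2)$. If a
  light state is the target of $d\ge1$ local edges, then
  $(NT-N)(y')\ge dn/(2k\mu^2)$ by (\ref{Weight}). So by (\ref{Invariant}), at
  most $4\delta\mu^2k\le k/20$ local edges have a light target.

  Let $\ell(y)$ be the least $j$ with $\nu_j(y)\ge\vartheta$, but put
  $\ell(y):=0$ if there is no such $j$ or if $y$ is light. A local state is
  neither light nor spread, so its label is nonzero. Thus at least
  $8k/5-k/20-k/20=3k/2$ edges join equal nonzero labels. A state with label
  $j\ne0$ is visited at least $n/(4k\mu^7)$ times in block $j$, whose length is
  at most $2n/q$. So there are at most $8k\mu^7/q$ such states, and $E_5$
  occurs.

  Consequently, the right side of (\ref{Reduction}) is at most
  $\lambda^{c_1k}\mu^{-k/40}$, where $c_1>0$ depends only on $a$. It remains to
  choose $c_0\ge40(c_1+1)$.
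\end{proof}

\section{Order estimation}
\label{secOrder}

In this section there is no source. For a string $x\in\X^n$, we define the
algorithmic mutual information among its blocks and the deficiency of the cut
mixture as
\begin{align}
  J_q(x):=\Big[\sum_{j=1}^qK(u_j)-K(x)\Big]_+,
  \qquad
  \Delta(x):=\left[F^\circ(x)-K(x)\right]_+.
\end{align}
Taking the positive parts changes these quantities by $O(\lambda)$ only, as we
see by concatenating programs and by (\ref{KUpper}). First, we restate
Theorem~\ref{theoProduct} in these terms.

\begin{theorem}
  \label{theoDichotomy}
  For large $n$, all $x\in\X^n$, and all $k\le\kappa$,
  \begin{align}
    k\le\max\{J_q(x),\,F_k(x)-K(x)\}+\mu^{25}.
  \end{align}
\end{theorem}
\begin{proof}
  We may assume $k\ge\mu^{25}$. Let $B'$ be the set of strings $x\in\X^n$ with
  $\sum_jK(u_j)\le F_k(x)+k$. It is computably enumerable uniformly in $n$ and
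  $k$, since the NML probabilities are computable rational numbers. By the
  Kraft inequality, $B'$ is contained in the set $B$ of
  Theorem~\ref{theoProduct} for $Q_j$ proportional to $2^{-K(\cdot)}$. So the
  coding theorem applies to $2^k\PP(x|k)\boole{x\in B'}$. For $x\in B'$, it
  gives $k\le F_k(x)-K(x)+O(\lambda)$. For $x\notin B'$, bound (\ref{KUpper})
  gives $k<\sum_jK(u_j)-F_k(x)\le J_q(x)+O(\lambda)$.
\end{proof}

Estimator $\M$ is defined through the uncut mixture, so orders above $\kappa$
still affect it. We handle them with Theorem~\ref{theoSlope}.

\begin{theorem}
  \label{theoStrings}
  For large $n$ and all $x\in\X^n$,
  \begin{align}
    \label{StringsDirect}
    J_q(x)&\le\Delta(x)+O(q\lambda)\,\M(x),
    \\
    \label{StringsConverse}
    \M(x)&\le3\mu^{150}\left[J_q(x)+\Delta(x)+\mu^{25}\right].
  \end{align}
\end{theorem}
\begin{proof}
  For $k=\M(x)$, relations (\ref{KUpper}), (\ref{Super}), and
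  (\ref{Estimator}) give
  \begin{align}
    \sum_jK(u_j)\le L_k(x)+O(qk\lambda)\le F^\circ(x)+O(qk\lambda),
  \end{align}
  which implies (\ref{StringsDirect}).

  Put $S:=J_q(x)+\Delta(x)+\mu^{25}$. By Theorem~\ref{theoDichotomy}, every
  $k\le\kappa$ with $F_k(x)\le F^\circ(x)$ is at most $S$. If $\G(x)\le\kappa$,
  this yields $\M(x)\le\G(x)\le S$. So let $\G(x)>\kappa$, and let $k$ minimize
  $F_k(x)$ over $k\le\kappa$. Then $F_k(x)\le F^\circ(x)$ and $k\le S$. If
  $L_k(x)\le F(x)$, we have $\M(x)\le S$ again. Otherwise, by (\ref{LargeG}) and
  (\ref{KUpper}),
  \begin{align}
    \kappa\le L_k(x)\le F^\circ(x)\le F(x)+\Delta(x)+O(\lambda).
  \end{align}
  Put $m:=\lceil2nS/\kappa\rceil$. If $m>n$, then $\M(x)\le m$. If $m\le n$,
  Theorem~\ref{theoSlope} gives
  \begin{align}
    L_{2k+m}(x)\le L_k(x)-S+\log(en)\le F(x).
  \end{align}
  In both cases $\M(x)\le2k+m\le3\mu^{150}S$.
\end{proof}

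\section{Mutual information}
\label{secMI}

We now take expectations. The Hilberg exponent of a real sequence is
\begin{align}
  \hilb_{n\to\infty}s(n):=\limsup_{n\to\infty}\frac{\log\max\{1,s(n)\}}{\log n}.
\end{align}
By \cite[Theorem 4]{D20}, see also \cite{D18,DBook}, if $s(n)/n\to0$ and
$s(n)\ge0$ for large $n$, then
\begin{align}
  \label{Excess}
  \hilb_{n\to\infty}s(n)=\hilb_{n\to\infty}\left[2s(n)-s(2n)\right].
\end{align}

Let $(X_i)_{i\in\mathbb{Z}}$ be a stationary process over $\X$ with law $P$ and
entropy rate $h^P$, and let $H$ denote Shannon entropy. Consider the redundancies
\begin{align}
  R_2(n)&:=\E K(X_1^n)-nh^P,
  \nonumber\\
  R_3(n)&:=\E F(X_1^n)-nh^P,
  \\
  R_4(n)&:=\E F^\circ(X_1^n)-nh^P.
  \nonumber
\end{align}
They are nonnegative by the Kraft inequality. If at most $k$ strings of length $l$
have positive probability, then the automaton that remembers the last $l$ letters,
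started in state $X_{-l+1}^0$, shows that
\begin{align}
  \label{Markov}
  \E L_k(X_1^n)\le nH(X_0|X_{-l}^{-1}).
\end{align}
Hence, by (\ref{KUpper}) and (\ref{CutUpper}), all three redundancies are $o(n)$.
Thus we can define
\begin{align}
  \beta^P_i&:=\hilb_{n\to\infty}R_i(n)
  =\hilb_{n\to\infty}\left[2R_i(n)-R_i(2n)\right],\quad i=2,3,4,
  \\
  \beta^P_{\M}&:=\hilb_{n\to\infty}\E\M(X_1^n).
\end{align}
Here $2R_i(n)-R_i(2n)$ is the expected mutual information between $X_1^n$ and
$X_{n+1}^{2n}$ for the respective code. For $i=2$, it equals
$\E J(X_1^n;X_{n+1}^{2n})+O(1)$. Exponents $\beta^P_2$, $\beta^P_3$, and
$\beta^P_{\M}$ are those of \cite{D20}. Our main theorem is as follows.

\begin{theorem}
  \label{theoMain}
  For large $n$ and every stationary process over $\X$,
  \begin{align}
    \label{MainDirect}
    2R_4(n)-R_4(2n)&\le O(\mu^{150})\,\E\M(X_1^{2n}),
    \\
    \label{MainConverse}
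    \E\M(X_1^n)&\le O(\mu^{175})\,[R_4(n)+1].
  \end{align}
  Consequently, $\beta^P_2\le\beta^P_3\le\beta^P_4=\beta^P_{\M}$.
\end{theorem}
\begin{proof}
  For (\ref{MainDirect}), we adapt the argument of \cite{D20}. Let
  $u,v\in\X^n$ and $k=\M(uv)$. By (\ref{CutUpper}), (\ref{Super}), and
  (\ref{Estimator}),
  \begin{align}
    F^\circ(u)+F^\circ(v)\le L_k(uv)+O(k\mu^{150})
    \le F^\circ(uv)+O(k\mu^{150}).
  \end{align}
  Taking expectations gives (\ref{MainDirect}).

  For (\ref{MainConverse}), let $m\le n$. Symmetry of information \cite{LV08}
  gives $K(X_1^m)+K(X_{m+1}^n|X_1^m)\le K(X_1^n)+O(\lambda)$, whereas
  $\E K(X_{m+1}^n|X_1^m)\ge H(X_{m+1}^n|X_1^m)\ge(n-m)h^P$. Therefore
  $R_2(m)\le R_2(n)+O(\lambda)\le R_3(n)+O(\lambda)$. We apply this to each block.
  By stationarity and $\E K(X_1^n)\ge nh^P$, we get
  \begin{align}
    \label{Means}
    \E J_q(X_1^n)\le q\left[R_3(n)+O(\lambda)\right],
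    \qquad
    \E\Delta(X_1^n)\le R_4(n)+O(\lambda).
  \end{align}
  Since $R_3\le R_4$, bound (\ref{MainConverse}) follows from
  (\ref{StringsConverse}).

  As $\mu$ is polylogarithmic, (\ref{MainDirect}) yields
  $\beta^P_4\le\beta^P_{\M}$ and (\ref{MainConverse}) yields
  $\beta^P_{\M}\le\beta^P_4$. The other inequalities follow from (\ref{KUpper})
  and $F\le F^\circ$.
\end{proof}

Since $R_4(n)=R_2(n)+\E\Delta(X_1^n)+O(\lambda)$, we can also write
\begin{align}
  \label{Max}
  \beta^P_{\M}=\max\Big\{\beta^P_2,\ \hilb_{n\to\infty}\E\Delta(X_1^n)\Big\}.
\end{align}
So a power-law growth of the estimator has exactly two possible causes. Either the
algorithmic mutual information grows at this rate, or the finite-state code falls
behind Kolmogorov complexity at this rate.

Next, we eliminate NML from the formula for $\beta^P_{\M}$. Put
\begin{align}
  D(x):=\min_{k\ge1}\left[L_k(x)+k\lambda^2\right]
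\end{align}
and let $\hat k(x)\le n$ be the least minimizer. This is a penalized maximum
likelihood estimator, cf.\ \cite{Kieffer93,CS00}.

\begin{theorem}
  \label{theoPenalized}
  For every stationary process over $\X$,
  \begin{align}
    \beta^P_{\M}=\hilb_{n\to\infty}\left[\E D(X_1^n)-nh^P\right]
    =\hilb_{n\to\infty}\E\hat k(X_1^n).
  \end{align}
\end{theorem}
\begin{proof}
  Write $R(n):=\E D(X_1^n)-nh^P$. By (\ref{CUpper}) and (\ref{Sandwich}), we have
  $F(x)\le D(x)-\hat k(x)$ for large $n$. Hence $\E\hat k(X_1^n)\le R(n)$. Then
  (\ref{CutUpper}) with $k=\hat k(x)$ gives $R_4(n)\le O(\mu^{150})R(n)$. In the
  other direction, inserting $k=\M(x)$ into the definition of $D(x)$ gives
  $R(n)\le R_4(n)+O(\lambda^2)\E\M(X_1^n)$. So the first equality follows from
  Theorem~\ref{theoMain}.

  By (\ref{Super}), we have $2R(n)-R(2n)\le\lambda^2\E\hat k(X_1^{2n})$, whereas
  $R(n)=o(n)$ by (\ref{Markov}). The second equality follows from (\ref{Excess})
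  and $\E\hat k(X_1^n)\le R(n)$.
\end{proof}

For instance, if automata of order $k$ approach the entropy rate at a power-law
speed, so that $\E L_k(X_1^n)\le n(h^P+ck^{-\gamma})$ for all $n$ and $k$, then
$\beta^P_{\M}\le1/(1+\gamma)$.

Finally, we return to the uncut mixture.

\begin{theorem}
  \label{theoUncut}
  For every stationary process over $\X$,
  \begin{align}
    \label{Uncut}
    \beta^P_3\le\beta^P_{\M}\le
    \max\Big\{\beta^P_3,\ \hilb_{n\to\infty}nP(\G(X_1^n)>\kappa)\Big\}.
  \end{align}
  We have $\beta^P_3=\beta^P_{\M}$ if $h^P=0$ or if some letter has probability
  zero. Moreover, $\beta^P_{\M}$ always equals the exponent $\beta^P_3$ of the same
  process regarded over $\X$ enlarged by one letter.
\end{theorem}
\begin{proof}
  If $\G(x)\le\kappa$, then Theorem~\ref{theoDichotomy} and (\ref{Sandwich}) give
  $\M(x)\le\G(x)\le J_q(x)+[F(x)-K(x)]_++\mu^{25}$. Otherwise we use $\M(x)\le n$.
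  By (\ref{KUpper}) and (\ref{Means}),
  \begin{align}
    \E\M(X_1^n)\le O(\mu^{25})\left[R_3(n)+1\right]+nP(\G(X_1^n)>\kappa),
  \end{align}
  which proves (\ref{Uncut}). If $h^P=0$, then (\ref{LargeG}) gives
  $\kappa P(\G(X_1^n)>\kappa)\le R_3(n)$, so the maximum in (\ref{Uncut}) is
  $\beta^P_3$.

  If $x$ omits a fixed letter, then Theorem~\ref{theoSpare} and the coding theorem
  give $K(x)\le F_k(x)-k/a+O(\lambda)$ for $k\le n$. Thus, if some letter has
  probability zero, taking $k=\G(X_1^n)$ yields
  $\E\M(X_1^n)\le aR_3(n)+O(\lambda)$.

  Adding a letter to $\X$ does not change $L_k(x)$ for strings over $\X$. So by
  Theorem~\ref{theoPenalized}, it does not change $\beta^P_{\M}$, and the last claim
  follows.
\end{proof}

We leave open whether $\beta^P_3<\beta^P_{\M}$ is possible for a process of
positive entropy rate that uses all letters. By (\ref{Uncut}), this would require
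NML to select, with non-negligible probability, automata with more than
$n/\mathrm{polylog}\,n$ states.

\section{The Thue-Morse process}
\label{secThue}

For the Oracle processes of \cite{D20}, the maximum in (\ref{Max}) is attained by
$\beta^P_2$. We close with a source for which it is attained only by the
deficiency. Recall that the Thue-Morse sequence is computable, has $O(l)$ distinct
substrings of length $l$, and contains no cube $www$ with $w$ nonempty \cite{AS03}.
By the Thue-Morse process we mean the stationary process supported on the closure
of its shift orbit.

\begin{theorem}
  \label{theoThue}
  The Thue-Morse process has $\beta^P_2=0$ and
  $\beta^P_3=\beta^P_4=\beta^P_{\M}=1/2$.
\end{theorem}
\begin{proof}
  The $O(n)$ possible values of $X_1^n$ can be enumerated given $n$. So
  $K(X_1^n)=O(\lambda)$, whence $h^P=0$ and $\beta^P_2=0$. By
  Theorems~\ref{theoMain}--\ref{theoUncut}, it suffices to show that $\E D(X_1^n)$
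  has exponent $1/2$.

  Take $l=\lceil\sqrt n\rceil$ and $k=O(l)$ in (\ref{Markov}). Since
  $H(X_0|X_{-l}^{-1})\le H(X_1^l)/l=O(\lambda/l)$, we get
  $\E D(X_1^n)=O(\lambda^2\sqrt n)$.

  For the lower bound, suppose that an automaton of order $k$ emits $3k$
  consecutive letters, each with probability above $1/2$. Along this stretch, the
  state determines the letter and hence the next state. So the stretch is
  eventually periodic, with the preperiod and the period summing to at most $k$.
  It thus contains a cube, which is impossible in $X_1^n$. Therefore
  $L_k(X_1^n)\ge\lfloor n/(3k)\rfloor$ and
  $D(X_1^n)\ge\min_k[n/(3k)+k]-1\ge\sqrt n-1$.
\end{proof}

In particular, the deficiency $\Delta(x)$ cannot be removed from bound
(\ref{StringsConverse}).

\end{document}
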